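\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumptionA}{\textbf{A}\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cBall}{\overline{\mathbb{B}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ts}{\bar\theta^\star}

\title{How Much Interaction Do Particles Need\\ for Maximum Marginal Likelihood Estimation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Interacting Particle Langevin Algorithm (IPLA) maximises a marginal likelihood with $N$ particles that exchange information at every step. We determine how far this exchange can be reduced. Each particle may evaluate the joint log-density and its gradient, exactly, at $n$ points of its choice, and the results are pooled $R$ times. For strongly log-concave models whose log-density has a Lipschitz gradient, with or without a Lipschitz Hessian, we prove a lower bound on the error of every such algorithm and construct an algorithm that matches it. For fixed $R$ and any fixed parameter and latent dimensions $d_\theta,d_x$, the two bounds agree up to logarithmic factors once $n$ exceeds a power of $\log N$. With the $N\asymp\varepsilon^{-2}$ particles of IPLA, accuracy $\varepsilon$ is attainable in polylogarithmically many steps if and only if $R\ge d_\theta/2$. For Lipschitz Hessians the threshold is $R\ge\log_2(1+d_\theta/4)$. For particles that never interact, the optimal exponent of $1/\varepsilon$ in the number of steps tends to $2$ and to $1$, respectively, as both dimensions grow. These are the exponents originally proved for IPLA.
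\end{abstract}

\section{Introduction}

A latent variable model is usually fitted by maximising the marginal likelihood $p_\theta(y)=\int p_\theta(x,y)\,dx$ over the parameter $\theta$. The classical tool is the EM algorithm \cite{dlr}. When the posterior of $x$ is intractable, one can estimate the gradient of the marginal likelihood along a single Langevin chain, as in the SOUL algorithm \cite{soul}. Particle gradient descent (PGD) \cite{kuntz} replaces the long chain by $N$ short ones, which run in parallel and drive a common value of $\theta$. Akyildiz, Crucinio, Girolami, Johnston and Sabanis \cite{ipla} added noise to the parameter and obtained the Interacting Particle Langevin Algorithm (IPLA). For a strongly convex potential with Lipschitz gradient, they showed that $N\asymp\varepsilon^{-2}$ particles reach accuracy $\varepsilon$ in roughly $\varepsilon^{-2}$ steps. Roughly $\varepsilon^{-1}$ steps suffice if the Hessian is also Lipschitz. Later work has analysed PGD \cite{caprio} and reduced the number of steps with kinetic dynamics \cite{kiplmc}.

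These particle methods synchronise at every step, which is often the expensive part of a parallel computation. One could instead run $N$ separate chains, each with its own parameter, and combine them at the end. One could also synchronise only a few times. The existing error bounds do not say what is lost by doing so. Lower bounds from distributed optimisation \cite{dry,ssg,wbss} do not answer the question either, because they rely on noisy gradients or on short messages. Here the gradients are exact, and the algorithm chooses the latent points at which they are evaluated.

\medskip
\noindent\textbf{Contributions.} We find the trade-off between the numbers of particles, steps and rounds of interaction, in both smoothness classes of \cite{ipla}. To our knowledge, no lower bound on the interaction needed for this problem was previously available.

Theorem~\ref{thm:lower} is a lower bound for all randomised algorithms, with no limit on computation or message length. It holds for all $d_\theta,d_x\ge1$, already at condition number $3$, and its constants do not depend on $d_\theta$. Theorem~\ref{thm:upper} attains the same rate after the step budget and the error are multiplied by a factor polynomial in the dimensions, the regularity constants, $R$ and $\log(Nn)$. The algorithm uses values of the potential as well as gradients, and a common random seed.

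The rate depends on both dimensions and changes form at $d_\theta=2$, or at $d_\theta=4$ for Lipschitz Hessians. It gives a precise meaning to the two exponents of \cite{ipla}. They can be achieved with no interaction at all. With polynomially many particles, they cannot be lowered uniformly in the dimensions without interaction (Corollary~\ref{cor:steps}).

Section~\ref{sec:background} defines the class of algorithms and states the rate. Section~\ref{sec:analysis} contains the lower bound, and Section~\ref{sec:upper} the matching algorithm and the resulting step counts. Section~\ref{sec:related} discusses the closest earlier work, and Section~\ref{sec:conclusion} concludes. The propositions are proved in Appendices~\ref{app:lower} and~\ref{app:upper}.

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm and for the operator norm of a derivative $D^qf$. Open and closed balls are $\Ball(a,s)$ and $\cBall(a,s)$. The letter $C$ denotes an absolute constant that may change between occurrences.

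\section{Background and main results}\label{sec:background}

\subsection{Maximum marginal likelihood estimation and IPLA}

Fix the data $y$. For $\theta\in\R^{d_\theta}$ and $x\in\R^{d_x}$, put
\[
U(\theta,x)=-\log p_\theta(x,y),\qquad k(\theta)=\int e^{-U(\theta,x)}\,dx,\qquad K=-\log k .
\]
We seek the maximiser $\ts$ of $k$. With step size $\gamma$ and independent standard Gaussian vectors $\xi^i_t$, IPLA iterates
\begin{equation}\label{eq:ipla}
\theta_{t+1}=\theta_t-\frac{\gamma}{N}\sum_{i=1}^N\nabla_\theta U(\theta_t,X^i_t)+\sqrt{\frac{2\gamma}{N}}\,\xi^0_t,
\qquad
X^i_{t+1}=X^i_t-\gamma\nabla_xU(\theta_t,X^i_t)+\sqrt{2\gamma}\,\xi^i_t .
\end{equation}
The particles interact through the sum in the first equation.

\subsection{Particle algorithms with limited interaction}

A \emph{query} at $v=(\theta,x)$ returns $U(v)$ and $\nabla U(v)$.

\begin{definition}
An \emph{$(N,n,R)$-algorithm} has $N$ particles, which share a random seed independent of $U$ and work in $R$ rounds. In each round, each particle makes a sequence of queries. Its next query, or its decision to end the round, is a measurable function of the seed, of all particles' queries and answers in earlier rounds, and of its own in the current round. Each particle makes at most $n$ queries in total. The output $\hat\theta$ is a measurable function of the seed and of all queries and answers.
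\end{definition}

We also call $n$ the number of steps. Running \eqref{eq:ipla} or PGD for $n$ iterations gives an $(N,n,n)$-algorithm. The case $R=1$ is that of \emph{non-interacting} particles. It includes $N$ separate runs of any sequential method, followed by any rule for combining their entire trajectories.

Let $\mathcal U_1$ be the class of strongly convex potentials with Lipschitz gradient, and $\mathcal U_2$ the subclass with Lipschitz Hessian. Both are specified in Section~\ref{sec:analysis}. For $p\in\{1,2\}$ we study
\[
e_p(N,n,R)=\inf_{(N,n,R)\text{-algorithms}}\ \sup_{U\in\mathcal U_p}\E\big[\norm{\hat\theta-\ts}^2\big]^{1/2}.
\]

\subsection{The proof strategy and the main result}\label{sec:strategy}

Let $\sigma=p+p^2+\dots+p^R$, so that $\sigma=R$ if $p=1$ and $\sigma=2^{R+1}-2$ if $p=2$. Put
\[
\eta=(Nn)^{-\frac12-\frac p{d_x}},\qquad r_1=n^{-\frac12-\frac p{d_x}},\qquad
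\Phi(r)=\Big(\frac{r^{d_\theta}}{Nn}\Big)^{\frac{d_x/2+p}{d_x+d_\theta}},
\]
and write $\Phi^{\circ R}$ for the $R$-fold iterate of $\Phi$. The rate is
\begin{equation}\label{eq:rate}
\mathcal E_p(N,n,R)=
\begin{cases}
\max\Big\{\eta,\ N^{-\frac{\sigma}{d_\theta}}\,n^{-\frac\sigma2-\frac p{d_\theta}-\frac{p^{R+1}}{d_x}}\Big\} & \text{if } d_\theta\ge2p,\\[2mm]
\max\big\{\eta,\ \Phi^{\circ R}(r_1)\big\} & \text{if } d_\theta<2p.
\end{cases}
\end{equation}
Theorems~\ref{thm:lower} and~\ref{thm:upper} state that
\[
e_p(N,n,R)\ge B_0^{-1}\,\mathcal E_p(N,B_0n,R),\qquad e_p(N,B_1n,R)\le B_1\,\mathcal E_p(N,n,R),
\]
where $B_0=C(Rd_x)^6$, and $B_1$ is polynomial in the dimensions, the regularity constants, $R$ and $\log(Nn)$. Each term of \eqref{eq:rate} is a product of powers of $N$ and $n$. Hence, with the other parameters fixed and $n$ above a power of $\log N$, the error $e_p$ equals $\mathcal E_p$ up to logarithmic factors. The term $\eta$ is the error under unlimited interaction, and the other term is the price of having only $R$ rounds.

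The rate arises as follows. One particle working alone can locate $\ts$ to within $r_1$. Suppose that, during some round, the particles know $\ts$ only to within $r$. They must then spread their $Nn$ queries over a ball of radius $r$. About $\nu$ of these fall within distance $s=r(\nu/(Nn))^{1/d_\theta}$ of $\ts$. Smoothness permits a perturbation of $\nabla_\theta U$ of size $\min\{s,\nu^{-1/d_x}\}^p$ that is confined to this neighbourhood and varies freely over a few times $\nu$ regions of the latent space. After $\nu$ queries, its average over $x$ remains uncertain by
\begin{equation}\label{eq:psi}
\Psi(r,\nu)=\nu^{-1/2}\min\Big\{r\Big(\frac{\nu}{Nn}\Big)^{1/d_\theta},\ \nu^{-1/d_x}\Big\}^p .
\end{equation}
In the next round a particle can add $n$ queries of its own, so only $\nu\ge n$ matters. After the last round it can add none. This suggests the recursion
\begin{equation}\label{eq:rec}
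r_{j+1}=\max_{n\le\nu\le Nn}\Psi(r_j,\nu)\quad(1\le j<R),\qquad r_{R+1}=\max_{1\le\nu\le Nn}\Psi(r_R,\nu).
\end{equation}
We prove that no algorithm beats this recursion, and that some algorithm follows it.

\section{Analysis}\label{sec:analysis}

We use the convexity and smoothness assumptions of \cite{ipla}, with the variables rescaled so that the convexity constant is one. Fix $L\ge3$ and $l\ge1$, both known to the algorithm.

\begin{assumptionA}\label{a:lip}
$U\in C^1(\R^{d_\theta+d_x})$ and $\nabla U$ is $L$-Lipschitz.
\end{assumptionA}
\begin{assumptionA}\label{a:conv}
$\langle v-v',\nabla U(v)-\nabla U(v')\rangle\ge\norm{v-v'}^2$ for all $v,v'$.
\end{assumptionA}
\begin{assumptionA}\label{a:init}
The minimiser of $U$ has norm at most one.
\end{assumptionA}
\begin{assumptionA}\label{a:hess}
$U\in C^2(\R^{d_\theta+d_x})$ and $\nabla^2U$ is $l$-Lipschitz.
\end{assumptionA}

The class $\mathcal U_1$ is defined by \textbf{A}\ref{a:lip}--\textbf{A}\ref{a:init}, and $\mathcal U_2$ by \textbf{A}\ref{a:lip}--\textbf{A}\ref{a:hess}. We set $l=1$ when $p=1$. Assumption \textbf{A}\ref{a:init} takes the place of the condition on the initialisation in \cite{ipla}. By Pr\'ekopa's theorem, \textbf{A}\ref{a:conv} makes $K$ $1$-strongly convex, so $\ts$ is the only critical point of $k$.

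We first record that \eqref{eq:rate} solves \eqref{eq:rec}.

\begin{proposition}\label{prop:rec}
For all real $N,n\ge1$, one has $\mathcal E_p(N,n,R)=\max\{\eta,r_{R+1}\}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:rec}.
\end{proof}

\subsection{A family of models and their maximisers}\label{sec:family}

The hard models are Gaussian potentials with perturbations at $J\le R+1$ nested scales. Fix $\nu_1,\dots,\nu_J\in[1,Nn]$ and put $\nu_{J+1}=Nn$. Let $c\in(0,1/4)$ be a small absolute constant, and set
\[
\lambda=\frac{c}{R+1},\qquad h_j=d_x^{-3/2}\nu_j^{-1/d_x}.
\]
Define radii $s_j$, amplitudes $A_j$ and uncertainties $t_j$ by $s_1=\lambda h_1$ and
\begin{equation}\label{eq:scales}
\begin{gathered}
A_j=\lambda s_j^p,\qquad t_j=A_j\nu_j^{-1/2}\qquad(j\le J),\\
s_{j+1}=\lambda\min\Big\{t_j\Big(\frac{\nu_{j+1}}{Nn}\Big)^{1/d_\theta},\,h_{j+1}\Big\}\quad(j<J),\qquad s_{J+1}=\lambda t_J .
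\end{gathered}
\end{equation}

\paragraph{Cells in the parameter space.}
Let $Z_j$ be a maximal subset of $\cBall(0,A_j)$ with pairwise distances at least $2s_{j+1}$. There is one \emph{cell} of level $1$, namely $\Ball(0,s_1)$. The children of a cell $\Ball(a,s_j)$ of level $j\le J$ are the balls $\Ball(a+z,s_{j+1})$, $z\in Z_j$. They are disjoint, and they lie in $\Ball(a,s_j/2)$ because $A_j+s_{j+1}\le2\lambda s_j$. We label a cell by its centre, with its level understood.

\paragraph{Boxes in the latent space.}
Let $\varphi(x)=\pi^{-d_x/2}e^{-\norm{x}^2}$, and let $M_j$ be the power of two in $[4\nu_j,8\nu_j)$. In Appendix~\ref{app:model} we partition $\R^{d_x}$ into $M_j$ boxes and construct a smooth function $\psi_j$ that vanishes near their boundaries and satisfies
\begin{equation}\label{eq:cutoff}
\int_{\text{box}}\psi_j\varphi\,dx=\frac1{M_j}\ \text{ for every box},\qquad \norm{D^q\psi_j}\le Ch_j^{-q}\quad(0\le q\le3).
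\end{equation}
Write $b_j(x)\in\{1,\dots,M_j\}$ for the box that contains $x$.

\paragraph{The random potential.}
For each cell $a$ of each level $j\le J$, draw \emph{entries} $Y_{a,1},\dots,Y_{a,M_j}$ uniformly from $[-d_\theta^{-1/2},d_\theta^{-1/2}]^{d_\theta}$, all independently. Put
\[
m_a=\frac{A_j}{M_j}\sum_{b=1}^{M_j}Y_{a,b},\qquad z_a=\text{the point of $Z_j$ nearest to }m_a,\qquad u_a=z_a-m_a,
\]
with ties broken in a fixed order. Since $Z_j$ is maximal, the \emph{residue} $u_a$ satisfies $\norm{u_a}\le2s_{j+1}\le A_j$.

Fix a smooth cut-off $\zeta(\theta)=\zeta_0(\norm{\theta}^2)$ equal to $1$ for $\norm\theta\le1/2$ and to $0$ for $\norm\theta\ge3/4$. Define
\begin{align}
W_a(\theta,x)&=2\,\zeta\Big(\frac{\theta-a}{s_j}\Big)\big\langle\theta-a,\ A_j\psi_j(x)Y_{a,b_j(x)}+u_a\big\rangle,\label{eq:W}\\
k_0(\theta)&=e^{-\norm\theta^2}+\zeta\Big(\frac{\theta}{2c}\Big)\big(1-\norm\theta^2-e^{-\norm\theta^2}\big),\notag\\
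e^{-U(\theta,x)}&=\varphi(x)\Big(k_0(\theta)+\sum_aW_a(\theta,x)\Big),\label{eq:U}
\end{align}
where the sum runs over all cells of levels $1,\dots,J$. The \emph{true cells} are given by $a_1=0$ and $a_{j+1}=a_j+z_{a_j}$.

\begin{proposition}\label{prop:model}
If $c$ is small enough, then every realisation of \eqref{eq:U} belongs to $\mathcal U_p$, and $\ts=a_{J+1}$. Membership of $\mathcal U_p$ persists if the residues of level $j$ are replaced by arbitrary vectors of norm at most $2s_{j+1}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:model}.
\end{proof}

\begin{remark}
Every cell carries a perturbation, so a particle does not learn that it has reached a true cell merely by seeing one. Also, for small $c$, half of the bracket in \eqref{eq:U} lies in $(0,1)$. Up to a constant factor, \eqref{eq:U} is therefore the joint density of a Gaussian latent variable and one binary observation.
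\end{remark}

\subsection{Locating the next cell}

A query inside a cell reveals at most one of its entries, but it may also reveal the residue, which depends on all of them. The next result shows that the residue is of little help.

\begin{proposition}\label{prop:guess}
Fix a cell $a$ of level $j\le J$. Consider a procedure that is given $u_a$, adaptively reads at most $M_j/2$ entries of $a$, and then guesses $z_a$. It may use any randomness independent of the entries of $a$. If $c$ is small enough, the guess is correct with probability at most
\[
\Big(\frac{Cs_{j+1}}{t_j}\Big)^{d_\theta}\le\frac{\nu_{j+1}}{4(R+1)Nn}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:guess}.
\end{proof}

\subsection{One scale per round}

Applying Proposition~\ref{prop:guess} to each query shows that few queries reach the true cell of level $j+1$ during the first $j$ rounds. This has the following consequence.

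\begin{proposition}\label{prop:rounds}
Suppose that either
\begin{itemize}
\item[(a)] $J=R+1$ and $\nu_1,\dots,\nu_R\ge n$; or
\item[(b)] $J=1$ and $\nu_1=Nn$.
\end{itemize}
Then every $(N,n,R)$-algorithm run on the random potential \eqref{eq:U} satisfies
\[
\Prob\big(\norm{\hat\theta-\ts}\ge\lambda t_J\big)\ge\tfrac34 .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:rounds}.
\end{proof}

\subsection{Global error}

\begin{theorem}\label{thm:lower}
Let $p\in\{1,2\}$, $L\ge3$ and $l\ge1$. There is an absolute constant $C$ such that, for all integers $d_\theta,d_x,N,n,R\ge1$ and $B_0=C(Rd_x)^6$,
\[
e_p(N,n,R)\ \ge\ B_0^{-1}\,\mathcal E_p(N,B_0n,R).
\]
\end{theorem}

\begin{proof}
Put $\lambda_1=\lambda^3d_x^{-3}$, and choose $C$ so that $B_0\ge\lambda_1^{-2}$. Primes will denote the quantities of Section~\ref{sec:strategy} with $B_0n$ in place of $n$. From \eqref{eq:psi},
\begin{equation}\label{eq:absorb}
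\Psi'(r,B_0\nu)\le\lambda_1\Psi(r,\nu),\qquad\text{and}\qquad \Psi'(r,\nu)\le\Psi(r,1)\ \text{ for }1\le\nu\le B_0 .
\end{equation}
Take $J=R+1$ and $\nu_1=n$. Since $p\le2$, \eqref{eq:scales} gives
\[
t_1\ge\lambda_1r_1\ge r_1',\qquad t_{j+1}\ge\lambda_1\Psi(t_j,\nu_{j+1})\quad(1\le j\le R).
\]
Choose $\nu_2,\dots,\nu_{R+1}$ in turn, so that $\nu_{j+1}$ maximises $\Psi(t_j,\cdot)$ over $[n,Nn]$ if $j<R$, and over $[1,Nn]$ if $j=R$. The function $\Psi$ is nondecreasing in $r$. Hence \eqref{eq:absorb} and induction give $t_j\ge r_j'$ for $j\le R$, and then $t_{R+1}\ge\lambda_1r'_{R+1}$.

The worst-case mean square error is at least its average over the random potential. Propositions~\ref{prop:model} and~\ref{prop:rounds}(a) therefore give $e_p(N,n,R)\ge\lambda\lambda_1r'_{R+1}/2$. In case (b) we have $t_1\ge\lambda_1\eta\ge\lambda_1\eta'$, so also $e_p(N,n,R)\ge\lambda\lambda_1\eta'/2$. Finally, $\lambda\lambda_1/2\ge\lambda_1^2\ge B_0^{-1}$, and Proposition~\ref{prop:rec} completes the proof.
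\end{proof}

\begin{remark}
The hard potentials are infinitely differentiable, and the proof uses only that the answer to a query is determined by $U$ near the queried point. The theorem therefore remains true if queries return derivatives of every order.
\end{remark}

\section{A matching algorithm}\label{sec:upper}

Call a positive quantity \emph{moderate} if it is at most $(2+d_\theta+d_x+L+l+R+\log(Nn))^C$ for an absolute constant $C$.

Each round of our algorithm has two phases. In the \emph{common phase}, all particles perform the same sequential computation with the same random numbers, and so reach the same result without communicating. In the \emph{divided phase}, they split a batch of \emph{tasks} evenly. A task is a moderate number of queries that can be made without knowing the outcome of any other task in the batch.

\subsection{Reduction to a bounded problem}

For a cube $Q=[-D,D]^{d_x}$, let $K_Q(\theta)=-\log\int_Qe^{-U(\theta,x)}dx$. Let $\pi_\theta$ be the probability density on $Q$ proportional to $e^{-U(\theta,\cdot)}$.

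\begin{proposition}\label{prop:trunc}
There are moderate $D_0,D\ge1$ such that the following hold for every $U\in\mathcal U_p$.
\begin{itemize}
\item[(i)] $K_Q$ is $1$-strongly convex with $L$-Lipschitz gradient. Its minimiser $\theta_Q$ satisfies $\norm{\theta_Q-\ts}\le\eta$, and both points lie in $\cBall(0,D_0)$.
\item[(ii)] If $\norm\theta\le D_0$ and $\log(1/\delta)$ is moderate, then a fixed moderate number of queries produces a point of $Q$ whose law is within $\delta$ of $\pi_\theta$ in total variation.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:trunc}.
\end{proof}

We treat these draws as exact until the end of the proof of Theorem~\ref{thm:upper}.

On $\cBall(0,D_0+1)\times Q$ we have $\norm{\nabla U}\le\Gamma:=L(2+D_0+D\sqrt{d_x})$. Put $\rho=1/(10\Gamma)$. The algorithm first finds a point $\theta_0\in\cBall(0,D_0)$ with $\norm{\theta_0-\theta_Q}\le\rho$. On $\Theta=\cBall(\theta_0,5\rho)$ it then uses importance weights, as in \cite{gt}:
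\[
g(\theta,x)=\nabla_\theta U(\theta,x)\,e^{U(\theta_0,x)-U(\theta,x)},\qquad G(\theta)=\int_Qg(\theta,x)\,\pi_{\theta_0}(x)\,dx .
\]
The exponent has modulus at most $1/2$ on $\Theta\times Q$. Hence
\begin{equation}\label{eq:G}
G(\theta)=w(\theta)\nabla K_Q(\theta),\qquad w(\theta)=e^{K_Q(\theta_0)-K_Q(\theta)}\in[\tfrac12,2].
\end{equation}
Say that a function on a convex set is \emph{regular} if its derivatives of orders $0,\dots,p-1$ are bounded and Lipschitz with moderate constants. By the product rule, $g$ is regular on $\Theta\times Q$. Thus $G$ is regular on $\Theta$.

By \emph{descent} on a closed ball $\mathcal D$ we mean the iteration $\theta\leftarrow\Pi_{\mathcal D}(\theta-\hat H/(2L))$, started at the centre. Here $\Pi_{\mathcal D}$ is the projection, and $\hat H$ is an estimate computed at the current point. Suppose that $\mathcal D$ contains $\theta_Q$ and has radius at most $D_0$. Suppose also that each $\hat H$ is within $\Delta$ of $w\nabla K_Q(\theta)$ for some $w\in[1/2,2]$. An exact step has size between $1/(4L)$ and $1/L$, so it multiplies the distance to $\theta_Q$ by at most $1-1/(4L)$. After the moderate number $\lceil4L\log(2D_0/(\rho\eta))\rceil$ of iterations, which we always use, we obtain
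\begin{equation}\label{eq:descent}
\norm{\theta-\theta_Q}\le\rho\eta/2+2\Delta .
\end{equation}

\subsection{Estimates at several scales}

Let $a\in\R^d$ and $s>0$. The \emph{stencil} of $(a,s)$ is $\{a\}$ if $p=1$, and $\{a,a+se_1,\dots,a+se_d\}$ if $p=2$, where $e_1,\dots,e_d$ is the standard basis. Let $P_{a,s}f$ be the polynomial of degree at most $p-1$ that agrees with $f$ on the stencil.

If $\norm{z-a}\le bs$ with $b\ge1$, then $P_{a,s}f(z)$ is a linear combination of the stencil values whose coefficients have absolute sum at most $3b\sqrt d$. If $D^{p-1}f$ is $\Lambda$-Lipschitz on a convex set containing $z$ and the stencil, then Taylor's formula gives
\begin{equation}\label{eq:interp}
\norm{f(z)-P_{a,s}f(z)}\le b^2\sqrt d\,\Lambda s^p .
\end{equation}

Set
\[
\tau=\frac{\rho}{2400\sqrt{d_\theta}\,(1+\log_2(Nn))},
\]
and note that $1/\tau$ is moderate.

\begin{proposition}\label{prop:estimate}
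Let $\nu\in[1,Nn]$ and $\theta\in\Theta$, and let $\log(1/\delta)$ be moderate. A batch of at most a moderate multiple of $\nu$ tasks suffices to estimate, with probability at least $1-\delta$,
\begin{itemize}
\item[(i)] $G(\theta)$ to within $\tau\nu^{-1/2-p/d_x}$;
\item[(ii)] $(G-P_{a,s}G)(\theta)$ to within $\tau\nu^{-1/2}\min\{s,\nu^{-1/d_x}\}^p$, provided that $\norm{\theta-a}\le2s$ and the stencil of $(a,s)$ lies in $\Theta$.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:estimate}.
\end{proof}

We say that an estimate \emph{succeeds} if it has the stated accuracy. In a divided phase, the particles combine such estimates into a table of local approximations to $G$.

\begin{proposition}\label{prop:table}
Let $\mathcal D$ be a closed ball of radius $\varrho\le\rho$ containing $\theta_Q$, and let $\underline\nu\in\{1,n\}$. There are a scale $s\le\min\{\varrho,12\varrho(\underline\nu/(Nn))^{1/d_\theta}\}$ and a map $a:\mathcal D\to\mathcal D$ with $\norm{\theta-a(\theta)}\le s$ for which the following holds. One batch of at most a moderate multiple of $Nn$ tasks determines a function $\hat G$ on $\mathcal D$. If all estimates in the batch succeed, then for every $\theta\in\mathcal D$,
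\[
\norm{\hat G(\theta)-P_{a(\theta),s}G(\theta)}\le\frac{3\rho}{16}\max\Big\{\eta,\ \max_{\underline\nu\le\nu\le Nn}\Psi(\varrho,\nu)\Big\}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:table}.
\end{proof}

\subsection{The algorithm and its global error}

Put $\varrho_j=\rho\max\{\eta,r_j\}$ for $1\le j\le R$. The method is given in Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Maximum marginal likelihood estimation in $R$ rounds}\label{alg}
\begin{algorithmic}
\STATE \textbf{Common phase of round $1$.} Run descent on $\cBall(0,D_0)$, estimating $\nabla K_Q(\theta)$ to within $\rho/4$ by averaging $\nabla_\theta U(\theta,\cdot)$ over draws from $\pi_\theta$. Call the result $\theta_0$. Run descent on $\cBall(\theta_0,\rho)$, using Proposition~\ref{prop:estimate}(i) with $\nu=n$. Call the result $c_1$.
\FOR{$j=1,\dots,R$}
\STATE \textbf{Divided phase of round $j$.} Perform the batch of Proposition~\ref{prop:table} on $\mathcal D_j=\cBall(c_j,\varrho_j)$, with $\underline\nu=n$ if $j<R$ and $\underline\nu=1$ if $j=R$. End the round and form $\hat G$.
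\IF{$j<R$}
\STATE \textbf{Common phase of round $j+1$.} Run descent on $\mathcal D_j$. At $\theta$, use $\hat G(\theta)$ plus a fresh estimate of $(G-P_{a(\theta),s}G)(\theta)$ from Proposition~\ref{prop:estimate}(ii) with $\nu=n$. Call the result $c_{j+1}$.
\ENDIF
\ENDFOR
\STATE Run descent on $\mathcal D_R$ using $\hat G$ alone, which needs no queries.
\RETURN the projection of the result onto $\cBall(0,D_0)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $p\in\{1,2\}$, $L\ge3$ and $l\ge1$. For all integers $d_\theta,d_x,N,n,R\ge1$ there is an integer $B_1\le(2+d_\theta+d_x+L+l+R+\log(Nn))^C$, with $C$ absolute, such that
\[
e_p(N,B_1n,R)\ \le\ B_1\,\mathcal E_p(N,n,R).
\]
\end{theorem}

\begin{proof}
By Hoeffding's inequality, computing $\theta_0$ takes a moderate number of draws. Every common phase costs at most a moderate multiple of $n$ queries, and so does each particle's share of a divided phase. These counts are fixed in advance and hold whether or not the estimates succeed. Thus Algorithm~\ref{alg} is an $(N,B_1n,R)$-algorithm for a moderate $B_1$.

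Suppose first that all estimates succeed. By \eqref{eq:descent}, $\norm{\theta_0-\theta_Q}\le\rho$. Since $\tau r_1\le\varrho_1/4$, \eqref{eq:G} and \eqref{eq:descent} also give $\theta_Q\in\mathcal D_1$.

Assume that $\theta_Q\in\mathcal D_j$. We have $\Psi(\eta,\nu)\le\eta^p\le\eta$ for $1\le\nu\le Nn$, and $\Psi$ is nondecreasing in its first argument. With the value of $\underline\nu$ used in round $j$, it follows that
\begin{equation}\label{eq:step}
\max_{\underline\nu\le\nu\le Nn}\Psi(\varrho_j,\nu)\le\max\{\eta,r_{j+1}\}.
\end{equation}
Let $j<R$. The fresh estimates have error at most $144\tau\Psi(\varrho_j,n)\le\varrho_{j+1}/16$, and the table has error at most $3\varrho_{j+1}/16$. So descent evaluates $G$ to within $\varrho_{j+1}/4$, and \eqref{eq:descent} gives $\theta_Q\in\mathcal D_{j+1}$. By induction, $\theta_Q\in\mathcal D_R$.

In the last descent, the remainder $(G-P_{a(\theta),s}G)(\theta)$ is not estimated. By \eqref{eq:interp}, it is at most a moderate multiple of $s^p\le144\Psi(\varrho_R,1)$. Combining \eqref{eq:descent} and \eqref{eq:step} with Propositions~\ref{prop:rec}, \ref{prop:trunc}(i) and~\ref{prop:table}, we find that $\norm{\hat\theta-\ts}$ is at most a moderate multiple of $\mathcal E_p(N,n,R)$.

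It remains to account for failures. The number of estimates is at most a moderate multiple of $Nn$ and does not depend on $\delta$. Choose $\delta$, with $\log(1/\delta)$ moderate, so that the probability of any failure is at most $\eta^2/(8D_0^2)$. The total number of draws is then also at most a moderate multiple of $Nn$. By Proposition~\ref{prop:trunc}(ii), we can couple all of them with exact draws outside an event of probability $\eta^2/(8D_0^2)$. Since $\norm{\hat\theta-\ts}\le2D_0$ always, these two events contribute at most $\eta^2$ to the mean square error.
\end{proof}

\subsection{Error bounds}\label{sec:bounds}

We now express the result in the form used in \cite{ipla}, as the number of steps needed for a given accuracy.

\begin{corollary}\label{cor:steps}
Fix $p,R,d_\theta,d_x,L,l$ and $\beta\ge2$, and let $N\asymp\varepsilon^{-\beta}$. As $\varepsilon\to0$, the least $n\ge1$ with $e_p(N,n,R)\le\varepsilon$ is $\varepsilon^{-\alpha}$ up to a power of $\log(1/\varepsilon)$, where
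\[
\alpha=\frac{\max\{0,\ 1-\beta\sigma/d_\theta\}}{\sigma/2+p/d_\theta+p^{R+1}/d_x}.
\]
In particular, polylogarithmically many steps suffice if and only if $\sigma\ge d_\theta/\beta$.
\end{corollary}
\begin{proof}
We have $\eta\le(Nn)^{-1/2}=O(\varepsilon n^{-1/2})$. If $d_\theta<2p$, then $\alpha=0$ and $\Phi^{\circ R}(r_1)\le\Phi(1)\le(Nn)^{-1/2}$. If $d_\theta\ge2p$, then $\alpha$ is the least nonnegative exponent for which $n=\varepsilon^{-\alpha}$ makes the second term of \eqref{eq:rate} $O(\varepsilon)$. Now apply Theorems~\ref{thm:lower} and~\ref{thm:upper}. The factor $B_0$ is constant, and $B_1$ is absorbed by multiplying $n$ by a power of $\log(1/\varepsilon)$.
\end{proof}

For the choice $N\asymp\varepsilon^{-2}$ made in \cite{ipla}, this gives the following table.
\begin{center}
\begin{tabular}{|c||c|c|c|c||c|}
\hline
 & \multicolumn{4}{c||}{Limit of $\alpha$ as $d_\theta,d_x\to\infty$} & Least $R$ with $\alpha=0$\\
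 & $R=1$ & $R=2$ & $R=3$ & general $R$ & (any $d_\theta,d_x$)\\
\hline\hline
\textbf{A}\ref{a:lip}--\textbf{A}\ref{a:init} & $2$ & $1$ & $2/3$ & $2/R$ & $\lceil d_\theta/2\rceil$\\
\hline
\textbf{A}\ref{a:lip}--\textbf{A}\ref{a:hess} & $1$ & $1/3$ & $1/7$ & $1/(2^R-1)$ & $\lceil\log_2(1+d_\theta/4)\rceil$\\
\hline
\end{tabular}
\end{center}
The column $R=1$ contains the two exponents of \cite{ipla}. The limits are the same for every fixed $\beta\ge2$. The next corollary quantifies how poorly extra particles substitute for interaction.

\begin{corollary}\label{cor:curse}
Let $d_\theta\ge2p$, and let $B_0=Cd_x^6$ be as in Theorem~\ref{thm:lower} with $R=1$. If $e_p(N,n,1)\le\varepsilon$ and $(B_0n)^{1/2+p/d_x}\le\frac12(B_0\varepsilon)^{-1/p}$, then $Nn\ge2^{d_\theta}/B_0$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:lower} gives $B_0\varepsilon\ge\big[(B_0Nn)^{-1/d_\theta}(B_0n)^{-1/2-p/d_x}\big]^p$. Hence $(B_0Nn)^{1/d_\theta}\ge2$.
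\end{proof}

\begin{remark}
One can also ask when $R$ rounds attain the rate $\eta$ of unlimited interaction. For $d_\theta\ge2p$, comparing exponents in \eqref{eq:rate} shows that $\mathcal E_p=\eta$ for all $N,n$ if and only if $\sigma\ge d_\theta(1/2+p/d_x)$. For $d_\theta<2p$ and $R=1$, one has $\mathcal E_p=\eta$ if and only if $Nn\le n^{d_x/2+p}$. So even a scalar parameter needs interaction to make full use of many particles.
\end{remark}

\begin{remark}
The lower bound also separates IPLA itself from all non-interacting methods. In the variable $\vartheta=\sqrt N\theta$, the iteration \eqref{eq:ipla} is the unadjusted Langevin algorithm for $\sum_iU(\vartheta/\sqrt N,x_i)$. This potential is $1$-strongly convex with $L$-Lipschitz gradient, in dimension $d=d_\theta+Nd_x$. For such potentials, Pedrotti and Whalley \cite{pw} show that Wasserstein-$2$ accuracy $\delta$ takes $O(L\sqrt d/\delta)$ steps, up to logarithms. Take $\delta=1/2$ and $N=\lceil4d_\theta\varepsilon^{-2}\rceil$. The stationary root mean square error of $\theta$ is at most $\sqrt{2d_\theta/N}$ by \cite{ipla}, so IPLA reaches accuracy $\varepsilon$ in $\varepsilon^{-1+o(1)}$ steps without \textbf{A}\ref{a:hess}. By Corollary~\ref{cor:steps}, the same number of non-interacting particles needs an exponent $\alpha>1$ on $\mathcal U_1$ whenever $3/d_\theta+1/d_x<1/2$, for example when $d_\theta,d_x\ge9$.
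\end{remark}

\section{Relation to distributed optimisation and parametric integration}\label{sec:related}

The closest result is due to Salehkaleybar, Sharifnassab and Golestani \cite{ssg}. In their setting, $N$ machines each observe $n$ random convex losses on $\R^{d_\theta}$ and send one message of $b$ bits. The optimal error is $\max\{(Nn)^{-1/2},n^{-1/2}(Nb)^{-1/d_\theta}\}$, up to logarithms. Setting $b=n$ gives the same expression as \eqref{eq:rate} for $p=R=1$ and $d_x\to\infty$. Their obstruction is the length of the messages. Ours is that the particles do not know where to query, and it persists with unlimited messages and over several rounds. Earlier, Zhang, Duchi and Wainwright \cite{zdw} showed that averaging local minimisers has error $O((Nn)^{-1/2}+n^{-1})$ for losses with Lipschitz Hessians. This is consistent with our entry for $p=2$ and $R=1$.

Woodworth, Bullins, Shamir and Srebro \cite{wbss} determined the complexity of smooth convex optimisation with intermittent communication and noisy gradients, in a dimension that grows with the budget. Duchi, Ruan and Yun \cite{dry} studied a few batches of noisy queries in fixed dimension, and we borrow their idea of nested packings. In both works the oracle adds noise that the algorithm cannot control. In our problem a particle can reuse one latent point at many parameter values and can build quadrature rules. This is why finitely many rounds can attain the rate $\eta$, and why $d_x$ enters the exponents.

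Hiding an average among many disjoint bumps is Bakhvalov's method for randomised integration \cite{bakhvalov}, and $\eta$ is the classical rate for that problem. Ge, Lee and Lu \cite{gll} used such bumps for normalising constants of log-concave densities. Our construction adds the rounding by $u_a$, which makes each hidden average select the next cell exactly, and Proposition~\ref{prop:guess}, which controls what the rounding reveals.

The table of Proposition~\ref{prop:table} is a local version of the multilevel method of Heinrich and Sindambiwe \cite{hs} for parametric integrals. The exponent in $\Phi$ and the change of regime at $d_\theta=2p$ already occur in that problem. A similar multi-resolution estimator is used in \cite{ssg}. Correcting a pooled gradient by local differences, as our common phase does, is the principle behind \cite{ssz,jly}. Theorem~\ref{thm:lower} shows that alternating these two devices gives the optimal rate.

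\section{Conclusions}\label{sec:conclusion}

We have determined how the error of particle methods for maximum marginal likelihood estimation depends on the amount of interaction, in the two strongly convex classes for which IPLA was first analysed. Interaction at every step is unnecessary: in fixed dimensions, a number of rounds independent of $\varepsilon$ already allows polylogarithmically many steps. Some interaction is nevertheless needed to improve the original exponents uniformly in the dimensions with polynomially many particles.

We have not optimised $B_0$ or $B_1$, so the sharp polynomial dependence on the dimensions and on $L$ remains open. Algorithm~\ref{alg} is designed to attain the rate, and we have not charged it for arithmetic or message length. It would be useful to know how close a version of \eqref{eq:ipla} with occasional synchronisation can come to it.

\begin{thebibliography}{99}
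\bibitem{ipla} O.~D. Akyildiz, F.~R. Crucinio, M.~Girolami, T.~Johnston and S.~Sabanis. Interacting particle Langevin algorithm for maximum marginal likelihood estimation. arXiv:2303.13429, 2023.
\bibitem{bakhvalov} N.~S. Bakhvalov. On the approximate calculation of multiple integrals. \emph{J. Complexity} 31, 2015. Translation of the 1959 original.
\bibitem{bgl} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{caprio} R.~Caprio, J.~Kuntz, S.~Power and A.~M. Johansen. Error bounds for particle gradient descent, and extensions of the log-Sobolev and Talagrand inequalities. arXiv:2403.02004, 2024.
\bibitem{soul} V.~De Bortoli, A.~Durmus, M.~Pereyra and A.~F. Vidal. Efficient stochastic optimisation by unadjusted Langevin Monte Carlo. \emph{Stat. Comput.} 31, 2021.
\bibitem{dlr} A.~P. Dempster, N.~M. Laird and D.~B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{J. R. Stat. Soc. B} 39, 1977.
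\bibitem{dry} J.~Duchi, F.~Ruan and C.~Yun. Minimax bounds on stochastic batched convex optimization. \emph{COLT}, 2018.
\bibitem{dcwy} R.~Dwivedi, Y.~Chen, M.~J. Wainwright and B.~Yu. Log-concave sampling: Metropolis--Hastings algorithms are fast. \emph{J. Mach. Learn. Res.} 20, 2019.
\bibitem{gll} R.~Ge, H.~Lee and J.~Lu. Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. \emph{STOC}, 2020. arXiv:1911.03043.
\bibitem{gt} C.~J. Geyer and E.~A. Thompson. Constrained Monte Carlo maximum likelihood for dependent data. \emph{J. R. Stat. Soc. B} 54, 1992.
\bibitem{hs} S.~Heinrich and E.~Sindambiwe. Monte Carlo complexity of parametric integration. \emph{J. Complexity} 15, 1999.
\bibitem{jly} M.~I. Jordan, J.~D. Lee and Y.~Yang. Communication-efficient distributed statistical inference. \emph{J. Amer. Statist. Assoc.} 114, 2019.
\bibitem{kuntz} J.~Kuntz, J.~N. Lim and A.~M. Johansen. Particle algorithms for maximum likelihood training of latent variable models. \emph{AISTATS}, 2023.
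\bibitem{pw} F.~Pedrotti and P.~A. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430, 2026.
\bibitem{ssg} S.~Salehkaleybar, A.~Sharifnassab and S.~J. Golestani. One-shot federated learning: theoretical limits and algorithms to achieve them. \emph{J. Mach. Learn. Res.} 22, 2021. arXiv:1905.04634.
\bibitem{ssz} O.~Shamir, N.~Srebro and T.~Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. \emph{ICML}, 2014.
\bibitem{kiplmc} P.~F. Valsecchi Oliva and O.~D. Akyildiz. Kinetic interacting particle Langevin Monte Carlo. arXiv:2407.05790, 2024.
\bibitem{wbss} B.~Woodworth, B.~Bullins, O.~Shamir and N.~Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. \emph{COLT}, 2021. arXiv:2102.01583.
\bibitem{zdw} Y.~Zhang, J.~C. Duchi and M.~J. Wainwright. Communication-efficient algorithms for statistical optimization. \emph{J. Mach. Learn. Res.} 14, 2013.
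\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proofs of Section~\ref{sec:analysis}}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:rec}}\label{app:rec}

Write $\Psi=\min\{\Psi_1,\Psi_2\}$, where
\[
\Psi_1(r,\nu)=r^p(Nn)^{-p/d_\theta}\nu^{p/d_\theta-1/2},\qquad \Psi_2(\nu)=\nu^{-1/2-p/d_x}.
\]
The bound $\Psi\le\Psi_2$ gives $r_j\le r_1\le n^{-1/d_x}$ for $j\le R$. Consequently, $\Psi_1(r_j,\nu)\le\Psi_2(\nu)$ for $1\le\nu\le n$.

Let $d_\theta\ge2p$. Both $\Psi_1$ and $\Psi_2$ are nonincreasing in $\nu$, so the maxima in \eqref{eq:rec} are attained at the left endpoints. Thus
\[
r_{j+1}=n^{-1/2}\big(r_jN^{-1/d_\theta}\big)^p\quad(j<R),\qquad r_{R+1}=\big(r_R(Nn)^{-1/d_\theta}\big)^p .
\]
Iterating from $r_1$ gives the first line of \eqref{eq:rate}.

Let $d_\theta<2p$. Now $\Psi_1$ increases in $\nu$ and $\Psi_2$ decreases. They cross at $\nu_*=(Nn/r^{d_\theta})^{d_x/(d_x+d_\theta)}$, with common value $\Phi(r)$. For $r=r_j$ with $j\le R$, we have $\nu_*\ge n$. If $\nu_*\le Nn$, then $r_{j+1}=\Phi(r_j)$. Otherwise $r_{j+1}\le\Phi(r_j)\le\Psi_2(Nn)=\eta$. In both cases,
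\[
\max\{\eta,r_{j+1}\}=\max\{\eta,\Phi(r_j)\}.
\]
The map $\Phi$ is increasing, and $\Phi(\eta)\le\Phi((Nn)^{-1/d_x})=\eta$. Hence $\max\{\eta,\Phi(r)\}$ depends on $r$ only through $\max\{\eta,r\}$. The second line of \eqref{eq:rate} follows by induction. \qed

\subsection{Proof of Proposition~\ref{prop:model}}\label{app:model}

\paragraph{Construction of $\psi_j$.}
Write $M_j=\prod_{i=1}^{d_x}\mu_i$, where the $\mu_i$ are powers of two, as equal as possible. Then $\mu_i\le2M_j^{1/d_x}\le16\nu_j^{1/d_x}$. Let $F_0$ be the distribution function of $\mathcal N(0,1/2)$. The boxes are the sets on which all the integers $\lfloor\mu_iF_0(x_i)\rfloor$ are constant.

Choose a smooth $1$-periodic function $\chi:\R\to[0,1]$ that vanishes near $\mathbb Z$, equals $1$ at distance at least $1/(4d_x)$ from $\mathbb Z$, and satisfies $|\chi^{(q)}|\le Cd_x^q$ for $q\le3$. Under $\varphi$, the variables $F_0(x_i)$ are independent and uniform. So $\prod_i\chi(\mu_iF_0(x_i))$ has mean at least $1/2$, and it has the same integral against $\varphi$ over every box. Let $\psi_j$ be this product divided by its mean.

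Each partial derivative of $\psi_j$ of order $q\le3$ is at most $C(d_x\nu_j^{1/d_x})^q$ in modulus. Passing to the operator norm costs at most a factor $d_x^{q/2}$. This proves \eqref{eq:cutoff}.

\paragraph{Regularity.}
Let $a$ be a cell of level $j$, and let $q\le3$. The map $x\mapsto A_j\psi_j(x)Y_{a,b_j(x)}+u_a$ is smooth, because $\psi_j$ vanishes near the boundaries of the boxes. Since $\norm{Y_{a,b}}\le1$, $\norm{u_a}\le A_j$ and $s_j\le h_j$, its $q$th derivative is bounded by $CA_js_j^{-q}$. The $q$th derivative of $\theta\mapsto\zeta((\theta-a)/s_j)(\theta-a)$ is bounded by $Cs_j^{1-q}$. By the product rule,
\[
\norm{D^qW_a}\le CA_js_j^{1-q}=C\lambda s_j^{p+1-q}\le C\lambda\qquad(0\le q\le p+1).
\]
Each $\theta$ lies in at most one cell of each level, and $J\lambda\le c$. Hence $W=\sum_aW_a$ satisfies $\norm{D^qW}\le Cc$ for $q\le p+1$. It vanishes for $\norm\theta\ge c$.

On $\norm\theta\le2c$, the $q$th derivative of $1-\norm\theta^2-e^{-\norm\theta^2}$ is bounded by $Cc^{4-q}$. Therefore the function
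\[
F=e^{\norm\theta^2}(k_0+W)-1,
\]
which vanishes for $\norm\theta\ge2c$, satisfies $\norm{D^qF}\le Cc$ for $0\le q\le p+1$. For small $c$, we have $|F|\le1/2$, and the derivatives of $\log(1+F)$ of orders $1,\dots,p+1$ have norm at most one. Now
\[
U(v)=\norm v^2-\log(1+F(v))+\text{const}.
\]
Thus $I\preceq\nabla^2U\preceq3I$, which gives \textbf{A}\ref{a:lip} and \textbf{A}\ref{a:conv}. Together with $\norm{\nabla U(0)}\le1$, it gives \textbf{A}\ref{a:init}. When $p=2$, the bound $\norm{D^3U}\le1$ gives \textbf{A}\ref{a:hess}. The only property of the residues that we used is $\norm{u_a}\le A_j$.

\paragraph{The maximiser.}
By \eqref{eq:cutoff} and the identity $m_a+u_a=z_a$,
\[
\int W_a(\theta,x)\varphi(x)\,dx=2\,\zeta\Big(\frac{\theta-a}{s_j}\Big)\langle\theta-a,z_a\rangle .
\]
The point $a_{J+1}$ lies in $\Ball(a_j,s_j/2)$ for every $j\le J$. In a neighbourhood of it, only the true cells contribute, and
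\[
k(\theta)=1-\norm\theta^2+2\sum_{j=1}^J\langle\theta-a_j,z_{a_j}\rangle .
\]
The gradient of this expression vanishes at $\sum_jz_{a_j}=a_{J+1}$. Since $\ts$ is the only critical point of $k$, we conclude that $\ts=a_{J+1}$. \qed

\subsection{Proof of Proposition~\ref{prop:guess}}\label{app:guess}

Drop the indices $a$ and $j$, and write $s=s_{j+1}$. We condition on the auxiliary randomness, so that the procedure is deterministic. We may assume that it is defined for every input $u\in\cBall(0,2s)$ and every array $y$ of entries, whether or not $u$ is the residue of $y$. We may also assume that it always reads exactly $M/2$ distinct entries.

For a set $S$ of $M/2$ indices, let $I_S(u,y_S)$ be the indicator that the procedure reads exactly the entries in $S$, and let $\hat z_S(u,y_S)$ be its guess in that case. Both depend on $y$ only through $y_S$. For every $u$ and $y$,
\begin{equation}\label{eq:partition}
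\sum_SI_S(u,y_S)=1 .
\end{equation}

By Fourier inversion, a sum of $M/2\ge2$ independent uniform variables on $[-1,1]$ has density at most
\[
\frac1{2\pi}\int_\R\Big|\frac{\sin t}{t}\Big|^{M/2}dt\le\frac{C}{\sqrt M}.
\]
Hence, for each fixed $S$, the conditional law of $m=(A/M)\sum_bY_b$ given $Y_S$ has density at most $f_{\max}=(C\sqrt{d_\theta M}/A)^{d_\theta}$.

On the set of values of $m$ that are rounded to a given $z\in Z$, substitute $u=z-m$. This gives
\begin{align*}
\Prob(\text{$S$ is read and the guess is correct}\mid Y_S)
&\le f_{\max}\sum_{z\in Z}\int_{\norm u\le2s}I_S(u,Y_S)\,\mathbf 1\{\hat z_S(u,Y_S)=z\}\,du\\
&\le f_{\max}\int_{\norm u\le2s}I_S(u,Y_S)\,du .
\end{align*}
Take expectations, sum over $S$ and apply \eqref{eq:partition}. The probability of a correct guess is at most $f_{\max}\operatorname{vol}\Ball(0,2s)$. We use the standard bound
\begin{equation}\label{eq:vol}
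\operatorname{vol}\Ball(0,r)\le\big(r\sqrt{2\pi e/d_\theta}\big)^{d_\theta}.
\end{equation}
Since $M<8\nu_j$, the probability is at most $(Cs_{j+1}/t_j)^{d_\theta}$. By \eqref{eq:scales}, this is at most $(C\lambda)^{d_\theta}\nu_{j+1}/(Nn)$. It remains to choose $c$ with $Cc\le1/4$. \qed

\subsection{Proof of Proposition~\ref{prop:rounds}}\label{app:rounds}

Say that a query $(\theta,x)$ \emph{hits} a cell if $\theta$ lies in it. By \eqref{eq:W}, the answer to a query does not depend on the entries or residue of a cell that it does not hit. If it hits a cell $a$ of level $j\le J$, it depends on them only through $u_a$ and the single entry $Y_{a,b_j(x)}$.

The true cell $a_j$ is determined by the entries of levels $1,\dots,j-1$. Condition on $a_j$, on the entries of all other cells (including all its descendants), and on the seed. The entries of $a_j$ then retain their original law. Given $u_{a_j}$, one can simulate any query, reading one entry of $a_j$ if the query hits $a_j$ and none otherwise. Proposition~\ref{prop:guess} applies to such simulations.

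\paragraph{Case (a).}
For $1\le j\le R+1$, let $H_j$ be the number of queries, made by all particles in rounds $1,\dots,j-1$, that hit $a_j$. In particular, $H_1=0$.

Fix $j\le R$, a particle $i$ and an index $t\le n$, and consider the following procedure. It simulates rounds $1,\dots,j-1$ of all particles, and gives up before answering a query that would take the number of hits on $a_j$ above $\nu_j$. It then simulates round $j$ of particle $i$ alone, which is possible because particles do not communicate within a round. If the $t$th query of particle $i$ has been made by then and hits a child $a_j+z$, the procedure guesses $z$.

This procedure reads at most $\nu_j+n\le2\nu_j\le M_j/2$ entries. It is correct whenever $H_j\le\nu_j$ and the $t$th query of particle $i$ is made in the first $j$ rounds and hits $a_{j+1}$. Summing the bound of Proposition~\ref{prop:guess} over the $Nn$ pairs $(i,t)$ gives
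\[
\E\big[H_{j+1}\mathbf 1\{H_j\le\nu_j\}\big]\le\frac{\nu_{j+1}}{4(R+1)} .
\]
By Markov's inequality, $\Prob(H_j\le\nu_j,\ H_{j+1}>\nu_{j+1})\le1/(4(R+1))$. Since $H_1\le\nu_1$, a union bound over $j\le R$ yields
\[
\Prob(H_{R+1}>\nu_{R+1})\le\frac{R}{4(R+1)} .
\]

Now take $j=J=R+1$. Simulate the whole algorithm, giving up before the number of hits on $a_J$ exceeds $\nu_J$, and guess the child of $a_J$ that contains $\hat\theta$, if there is one. Since $\ts=a_{J+1}$, this guess is correct whenever $H_J\le\nu_J$ and $\norm{\hat\theta-\ts}<s_{J+1}$. As $\nu_{J+1}=Nn$, Proposition~\ref{prop:guess} bounds the probability of that event by $1/(4(R+1))$. Adding the last two bounds and recalling that $s_{J+1}=\lambda t_J$ proves the claim.

\paragraph{Case (b).}
The algorithm makes at most $Nn=\nu_1\le M_1/2$ queries. The last simulation above, with $J=1$, therefore never gives up, and Proposition~\ref{prop:guess} gives the claim directly. \qed

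\section{Proofs of Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Proposition~\ref{prop:trunc}}\label{app:trunc}

Pr\'ekopa's theorem shows that $K_Q$ is $1$-strongly convex. The function
\[
\tfrac L2\norm\theta^2-K_Q(\theta)=\log\int_Q\exp\big(\tfrac L2\norm\theta^2-U(\theta,x)\big)\,dx
\]
is convex by H\"older's inequality. Hence $\nabla K_Q$ is $L$-Lipschitz.

Let $X$ have the untruncated posterior density, proportional to $e^{-U(\theta,\cdot)}$, with mode $x_\theta$. We use three standard consequences of $1$-strong log-concavity \cite{bgl}. First, $\E\norm{X-x_\theta}^2\le d_x$. Second, every $1$-Lipschitz function $f$ has $\operatorname{Var}f(X)\le1$. Third, such an $f$ satisfies $\Prob(f(X)\ge\E f(X)+t)\le e^{-t^2/2}$ for $t\ge0$.

By \textbf{A}\ref{a:lip} and \textbf{A}\ref{a:init}, $\norm{\nabla U(v)}\le L(1+\norm v)$. Thus $\norm{x_\theta}\le\norm{\nabla_xU(\theta,0)}\le L(1+\norm\theta)$, and
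\[
\norm\ts\le\norm{\nabla K(0)}\le L\big(1+L+\sqrt{d_x}\big)=:D_0-1 .
\]
Set
\[
D=L(1+D_0)+\sqrt{d_x}+2\sqrt{\log(2L\sqrt{d_\theta}/\eta)} .
\]
Both $D_0$ and $D$ are moderate. For $\norm\theta\le D_0$, the tail bound gives $\Prob(X\notin Q)\le\eta^2/(4L^2d_\theta)\le1/2$.

At $\theta=\ts$, the vector $\nabla_\theta U(\ts,X)$ has mean zero and second moment at most $L^2d_\theta$. By strong convexity and the Cauchy--Schwarz inequality,
\[
\norm{\theta_Q-\ts}\le\norm{\nabla K_Q(\ts)}=\frac{\norm{\E[\nabla_\theta U(\ts,X)\mathbf 1\{X\notin Q\}]}}{\Prob(X\in Q)}\le\eta .
\]
Since $\eta\le1$, this proves (i).

For (ii) we use the following consequence of \cite[Theorem~1]{dcwy}. Suppose that a potential on $\R^{d_x}$ is $1$-strongly convex with $L$-Lipschitz gradient, and that the initial law has density at most $M_0$ with respect to the target. Then the lazy Metropolis-adjusted Langevin algorithm, with a suitable step size, is within $\delta'$ of the target in total variation after a number of steps polynomial in $d_x$, $L$ and $\log(2M_0/\delta')$. Each step uses at most one new query.

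For the initial law $\mathcal N(0,I/(2L))$ we may take $M_0=(2L)^{d_x/2}e^{L^3(1+D_0)^2}$. This follows from the bound on $\norm{x_\theta}$ and from
\[
\tfrac12\norm{x-x_\theta}^2\le U(\theta,x)-U(\theta,x_\theta)\le L\norm x^2+L\norm{x_\theta}^2 .
\]
In particular, $\log M_0$ is moderate. Run $T=\lceil\log_2(2/\delta)\rceil$ independent chains with $\delta'=\delta/(2T)$. Return the first endpoint that lies in $Q$, or $0$ if there is none. The endpoints can be coupled with exact posterior draws outside an event of probability $\delta/2$, and all $T$ exact draws miss $Q$ with probability at most $\delta/2$. This proves (ii). \qed

\subsection{Proof of Proposition~\ref{prop:estimate}}\label{app:estimate}

Write $\pi=\pi_{\theta_0}$ and $V=U(\theta_0,\cdot)$. We must estimate $\int_Qf\pi$, where $f=g(\theta,\cdot)$ in case (i) and $f=(g-P_{a,s}g)(\theta,\cdot)$ in case (ii). The interpolation acts on the parameter. In both cases $f$ is a linear combination of the functions $g(\theta',\cdot)$ whose coefficients have moderate absolute sum, so $f$ is regular on $Q$. One value of $(f,V)$ costs at most $d_\theta+3$ queries.

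Suppose that a computable function $f^\circ$ has the same $\pi$-mean as $f$ and stays within a moderate multiple of $\Delta$ of some constant. By Hoeffding's inequality in each coordinate, the average of $f^\circ$ over a moderate multiple of $\nu$ independent draws has error at most $\tau\Delta\nu^{-1/2}$ with probability at least $1-\delta$. In case (ii), \eqref{eq:interp} allows $f^\circ=f$ with $\Delta=s^p$. It therefore suffices, in both cases, to find $f^\circ$ with $\Delta=\nu^{-p/d_x}$.

Divide $Q$ into $\lfloor\nu^{1/d_x}\rfloor^{d_x}\le\nu$ equal cubes. Their diameter is $h\le4D\sqrt{d_x}\,\nu^{-1/d_x}$. On each cube, interpolate $fe^{-V}$ and $e^{-V}$ on the stencil based at its centre, with scale half its side length. Call the resulting piecewise polynomials $\tilde f_1$ and $\tilde f_0$.

If $\Gamma h\le1$, then $e^{-V}$ varies by at most a factor $e$ on each cube. On the cube containing $x$, the $(p-1)$th derivatives of $fe^{-V}$ and $e^{-V}$ are then Lipschitz, with constant at most a moderate multiple of $e^{-V(x)}$. By \eqref{eq:interp}, there is a moderate $B$, independent of $U$ and $\nu$, such that $B\Delta\le1/2$ implies $\Gamma h\le1$ and
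\begin{equation}\label{eq:relative}
\norm{f-e^V\tilde f_1}\le B\Delta,\qquad |1-e^V\tilde f_0|\le B\Delta\qquad\text{on }Q .
\end{equation}

If $B\Delta>1/2$, then $1/\Delta$ is moderate and we take $f^\circ=f$. Otherwise, put
\[
\omega=\frac{\int_Q\tilde f_1}{\int_Q\tilde f_0},\qquad f^\circ=f-e^V(\tilde f_1-\omega\tilde f_0).
\]
By \eqref{eq:relative}, $\int_Q\tilde f_0\ge\frac12\int_Qe^{-V}$ and $\norm\omega\le2\sup_Q\norm f+1$, which is moderate. The subtracted term has $\pi$-mean zero by the choice of $\omega$. Moreover,
\[
f^\circ-\omega=(f-e^V\tilde f_1)-\omega\,(1-e^V\tilde f_0),
\]
which is at most a moderate multiple of $\Delta$ in norm.

The tasks are the evaluations of $(f,V)$ at the stencil points, and the independent draws from $\pi$, each followed by one evaluation of $(f,V)$. No task depends on another. The functions $\tilde f_0,\tilde f_1$ and the vector $\omega$ are computed afterwards, without further queries. \qed

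\subsection{Proof of Proposition~\ref{prop:table}}\label{app:table}

Let $o$ be the centre of $\mathcal D$, and put $s^{(i)}=2^{-i}\varrho$. Define $a^{(0)}(\theta)=o$. For $i\ge1$, obtain $a^{(i)}(\theta)-o$ by rounding each coordinate of $\theta-o$ towards zero to a multiple of $s^{(i)}/\sqrt{d_\theta}$. For $\theta\in\mathcal D$,
\[
a^{(i)}(\theta)\in\mathcal D,\qquad \norm{\theta-a^{(i)}(\theta)}\le s^{(i)},\qquad a^{(i-1)}(a^{(i)}(\theta))=a^{(i-1)}(\theta).
\]
The values of $a^{(i)}$ are the \emph{nodes} of depth $i$. The parent of such a node $a$ is $a^{(i-1)}(a)$, and we abbreviate $P_a=P_{a,s^{(i)}}$. Since $\theta_Q\in\mathcal D$ and $\norm{\theta_0-\theta_Q}\le\rho$, all stencils lie in $\cBall(\theta_0,4\rho)\subset\Theta$.

For $i\ge1$, the open cubes of side $s^{(i)}/\sqrt{d_\theta}$ centred at the nodes of depth $i$ are disjoint and lie in $\Ball(o,5\varrho/4)$. By \eqref{eq:vol}, there are at most $T_i=(6\cdot2^i)^{d_\theta}$ such nodes. Put $T_0=1$ and $\nu^{(i)}=Nn/T_i$. For $i\ge1$,
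\begin{equation}\label{eq:depth}
s^{(i-1)}=12\varrho\Big(\frac{\nu^{(i)}}{Nn}\Big)^{1/d_\theta}.
\end{equation}
Let $I$ be the largest index with $\nu^{(I)}\ge\underline\nu$, and set $s=s^{(I)}$ and $a(\cdot)=a^{(I)}(\cdot)$. Then $I\le\log_2(Nn)$. Applying \eqref{eq:depth} with $i=I+1$ gives the asserted bound on $s$.

The batch consists of the following estimates from Proposition~\ref{prop:estimate}.
\begin{itemize}
\item At each stencil point of the root, estimate $G$ with $\nu=Nn$. On success, the error is at most $\tau\eta$.
\item At each stencil point of a node of depth $1\le i\le I$ with parent $a'$, estimate $G-P_{a'}G$ with $\nu=\nu^{(i)}$. Such a point is within $2s^{(i-1)}$ of $a'$. On success, \eqref{eq:depth} bounds the error by $144\tau\Psi(\varrho,\nu^{(i)})$.
\end{itemize}
Depth $i$ uses at most a moderate multiple of $T_i\nu^{(i)}=Nn$ tasks, so the batch has the stated size.

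Fix $\theta\in\mathcal D$, and write $a^i=a^{(i)}(\theta)$. Interpolation reproduces polynomials of degree at most $p-1$, so
\[
P_{a^I}G=P_{a^0}G+\sum_{i=1}^IP_{a^i}\big(G-P_{a^{i-1}}G\big).
\]
Define $\hat G(\theta)$ by evaluating the right-hand side at $\theta$, with every stencil value replaced by its estimate. As $\norm{\theta-a^i}\le s^{(i)}$, each interpolation multiplies the errors by at most $3\sqrt{d_\theta}$. If all estimates succeed, the total error is therefore at most
\[
432\sqrt{d_\theta}\,(I+1)\,\tau\max\Big\{\eta,\ \max_{\underline\nu\le\nu\le Nn}\Psi(\varrho,\nu)\Big\}.
\]
The claim follows from the definition of $\tau$, because $432/2400<3/16$. \qed

\end{document}
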